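# The price of multiple tasks in mobile edge computing: tight approximation bounds for bounded overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Liu studied mobile edge computing (MEC) in which each device has several tasks and may offload at most one. They treated a single allocation round with fixed uplink rates. We let tasks occupy arbitrary time intervals, and we compute the non-orthogonal multiple access (NOMA) interference from the tasks that actually transmit. Suppose that each device releases its tasks at no more than $t$ distinct times. We give a deterministic algorithm that obtains a fraction $\sigma_t$ of the maximum energy saving, where
$$\sigma_1,\sigma_2,\sigma_3,\ldots=1,\ \tfrac34,\ \tfrac23,\ \tfrac{39}{64},\ \tfrac{167}{288},\ \ldots\qquad\text{and}\qquad \sigma_t\sim 4/\log_2t.$$
It runs in polynomial time when the overlap, the largest number of tasks that request one time slot, is bounded. It runs in quasi-polynomial time when the number of subchannels is polylogarithmic. For every $t\ge2$ and $\epsilon>0$, we prove that the ratio $\sigma_t+\epsilon$ is *NP*-hard to achieve. This holds with one access point, task-specific transmit powers, and overlap bounded in terms of $t$ and $\epsilon$. Thus $\sigma_t$ is exactly the best ratio that does not depend on the overlap bound. For a server with a fixed number of additive resources and quasi-polynomially bounded demands, we obtain $\sigma_t-\epsilon$ in quasi-polynomial time. Unless *NP* has quasi-polynomial time algorithms, no larger constant holds for all numbers of resources.

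**Keywords:** Mobile edge computing, Computation offloading, NOMA, Approximation algorithm, Hardness of approximation

## Introduction

A mobile device can save energy by sending a task to an edge server. The uplink and the server are shared, so only some tasks can be accepted. Liu and Liu [1] pointed out that a device usually has several tasks. For fairness, they allowed each device to offload at most one. They gave a polynomial time approximation scheme (PTAS) for the saved energy under a limit on subchannels and a limit on CPU capacity.

Their work raises a basic question: how much harder does allocation become when devices have multiple tasks? Two features of their model keep the difficulty small. All tasks compete in one round, so resources are never released and reused. In addition, the NOMA rate of a device is computed as if all devices were transmitting, so the allocation does not affect the interference.

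We remove both simplifications and call the resulting problem timed multi-task allocation (TMA). The relevant parameter turns out to be the number $t$ of distinct times at which a device releases tasks. Define $\sigma_1=1$ and
$$\sigma_t=\min_{1\le s<t}\ \min_{0\le p\le1}\Big[1-(1-p\,\sigma_s)\big(1-(1-p)\,\sigma_{t-s}\big)\Big]. \tag{1}$$
Our contributions are the following.

- We give a deterministic $\sigma_t$-approximation for TMA, with any number of tasks per release time. It takes polynomial time for bounded overlap, and quasi-polynomial time for polylogarithmically many subchannels (Theorem 1).
- We give a $(\sigma_t-\epsilon)$-approximation for a fixed number of additive resources, with no limit on overlap or subchannels. It takes quasi-polynomial time when demands are quasi-polynomially bounded (Theorem 2). This covers the timed version of the fixed-rate model of [1], and unsplittable flow on a path with bags of size at most $t$.
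- For every $t\ge2$ and $\epsilon>0$, we show that the ratio $\sigma_t+\epsilon$ is *NP*-hard to achieve in both models (Theorem 3). The overlap, the number of received power levels and the number of resources are constants that depend on $t$ and $\epsilon$. The NOMA instances use task-specific powers.

In particular, the familiar ratio $1-1/e$ is out of reach from $t=4$ onward, and no constant ratio holds for all $t$, unless $P=NP$.

## Related Work

Offloading over NOMA uplinks has been studied through power control, time allocation and user grouping [2–4]. We know of no earlier tight approximation bound for task selection over time in this setting.

In scheduling, the rule of one task per device is called a bag constraint. If only one task can run at a time, the problem is job interval selection. It is APX-hard [5] and has a $1/2$-approximation [6]. Chuzhoy et al. [7] obtained $1-1/e-\epsilon$ for equal weights. For one resource of constant capacity, Bar-Noy et al. [6] obtained the ratio $1/5$. For one resource of varying capacity, Grandoni et al. [8] obtained $\Omega(\log\log n/\log n)$. When a bag consists of the placements of one task in a time window, Armbruster et al. [9] obtained $1/2-\epsilon$ in quasi-polynomial time with resource augmentation. Table 1 compares the weighted results.

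**Table 1** Guarantees with at most one task per device

| Reference | Constraint in a slot | Restriction | Ratio | Time |
|---|---|---|---|---|
| [1] | CPU, subchannels | One slot | $1-\epsilon$ | Polynomial |
| [6] | One task | None | $1/2$ | Polynomial |
| [6] | One resource | Constant capacity | $1/5$ | Polynomial |
| [8] | One resource | None | $\Omega(\frac{\log\log n}{\log n})$ | Polynomial |
| Theorem 1 | NOMA, CPU, subchannels | $t$ releases, bounded overlap | $\sigma_t$ | Polynomial |
| Theorem 2 | Fixed number of resources | $t$ releases, quasi-polynomial demands | $\sigma_t-\epsilon$ | Quasi-polynomial |

Several of our tools come from earlier work. Top-down rounding on a tree is due to Garg et al. [10]. Linear programs that condition on a whole root path appear in [11, 12], where the rounding loses a factor proportional to the depth. Our rounding of demand profiles follows Bansal et al. [13]. Our reduction uses the random partition test of Lund and Yannakakis [14] and Feige [15]. It composes the test recursively, as Halperin and Krauthgamer [16] did for group Steiner trees.

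The new elements are the exact constant (1) and a reduction that attains it under packing constraints. Such constraints cannot force a solution to select any task, so they do not directly provide the consistency that recursive composition needs.

### Organization

The next section formulates the problem. The two sections after it present the algorithm and the matching hardness result. The last section lists open questions.

## Problem Formulation

### System Model

There is one access point with a server, and there are explicitly listed slots $1,\dots,L$. Device $i$ has channel gain $h_i$ and a task set $\mathcal T_i$. There are $n$ tasks in total, and $i(a)$ is the device of task $a$.

If task $a$ is offloaded, it saves energy $w_a>0$ and is *active* in an interval $I_a$ of slots. While active, it uses one of $K$ subchannels and CPU rate $d_a$. It transmits with power $\rho_a$ and needs a signal-to-interference-plus-noise ratio of at least $\gamma_a$. Tasks that are not offloaded run locally. All data are nonnegative rational numbers.

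The first slot of $I_a$ is the *release slot* of $a$. The tasks of each device have at most $t$ distinct release slots. Alternative powers or CPU rates for one computation can be listed as separate tasks without changing $t$. The *overlap* $\Delta$ is the largest number of tasks whose intervals contain one slot.

### Mathematical Formulation

Let $P_a=\rho_ah_{i(a)}$ be the received power, and let $f^r$ be the server capacity. TMA asks for $x\in\{0,1\}^n$ that maximizes $\sum_aw_ax_a$ subject to
$$\sum_{a\in\mathcal T_i}x_a\le1\qquad\forall i, \tag{2}$$
$$\sum_{a:\,\tau\in I_a}x_a\le K,\qquad \sum_{a:\,\tau\in I_a}d_ax_a\le f^r\qquad\forall\tau, \tag{3}$$
$$\gamma_ax_a\Big(1+\sum_{a':\ \tau\in I_{a'},\ h_{i(a')}>h_{i(a)}}P_{a'}x_{a'}\Big)\le P_a\qquad\forall a,\ \tau\in I_a. \tag{4}$$
Constraint (4) uses the interference term of [1], restricted to the tasks that transmit. For $L=1$ and $\gamma_a=0$, we recover the energy-saving program of [1].

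In the *resource variant*, (3) and (4) are replaced by
$$\sum_{a:\,\tau\in I_a}c_{ak}x_a\le u_k(\tau)\qquad\forall\tau,\ k=1,\dots,m, \tag{5}$$
with integer demands $0\le c_{ak}\le U$. We call (3)–(4), or (5), the *slot constraints*. They remain satisfied when tasks are removed. We write $OPT$ for the maximum saving.

### The Constants $\sigma_t$

**Lemma 1** *The numbers $\sigma_t$ are positive, rational and nonincreasing, and (1) has a rational minimizer $p$. The inverse $\kappa_t=1/\sigma_t$ satisfies*
$$1+\tfrac14\lfloor\log_2t\rfloor\ \le\ \kappa_t\ \le\ 1+\tfrac14\log_2t+\ln\kappa_t .$$
*Hence $\sigma_t\sim4/\log_2t$.*

***Proof*** Taking $s=t-1$ and $p=1$ gives $\sigma_t\le\sigma_{t-1}$. For $1\le\alpha\le\beta$, put $\theta=\beta-\alpha$. Then
$$1-\Big(1-\frac p\alpha\Big)\Big(1-\frac{1-p}\beta\Big)=\frac1\beta+\frac{p^2-p(1-\theta)}{\alpha\beta}.$$
Let $1/\kappa$ be the minimum over $p\in[0,1]$. If $\theta\ge1$, then $p=0$ is optimal and $\kappa=\beta$. Otherwise $p=(1-\theta)/2$ is optimal, and
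$$\frac1\kappa=\frac1\beta\Big(1-\frac{(1-\theta)^2}{4\alpha}\Big). \tag{6}$$
This proves positivity and rationality, and gives the values listed in the abstract. The case $\theta=0$ gives $\kappa_{2t}\ge\kappa_t+1/4$, and the lower bound follows.

For the upper bound, let $F(y)=y-1-\ln y$. By induction on $t$, it suffices to show
$$16^{F(\kappa)}\le16^{F(\alpha)}+16^{F(\beta)}.$$
This is clear for $\theta\ge1$, so let $\theta<1$. Since $(\alpha+1)(1-\theta)^2/(4\alpha)\le1-\theta$, equation (6) gives $\kappa\le\alpha+1$. Therefore
$$F(\kappa)-F(\beta)\le(\kappa-\beta)\Big(1-\frac1\kappa\Big)\le(\kappa-\beta)\frac\alpha\kappa=\frac{(1-\theta)^2}4 .$$
Also $F(\beta)-F(\alpha)\le\theta$. It remains to check $2^{(1-\theta)^2}\le1+2^{-4\theta}$, which is equivalent to $2^{\theta^2}\le\cosh(2\theta\ln2)$. For $0\le\theta\le1$, the power series give
$$2^{\theta^2}\le1+0.70\,\theta^2+0.31\,\theta^4\le1+0.96\,\theta^2+0.15\,\theta^4\le\cosh(2\theta\ln2).\qquad\square$$

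## TMA Allocation Algorithm

### Decision Trees

The algorithm works on a *decision tree*, a rooted tree with at most three children per node in which every node takes one decision. A *history* at node $v$ lists the decisions on the path from the root to $v$, including $v$. Some histories are *legal*, and every prefix of a legal history is legal. A *plan* gives every node a decision so that all resulting histories are legal. We add a root above the tree with a single history $\varnothing$.

Each task is *read* at one node, and the history at that node determines whether the task is *offered*. We require two properties.

1. The tasks offered by any plan satisfy the slot constraints.
2. The tasks of each device are read at no more than $t$ nodes.

A plan is *proper* if it offers at most one task of each device.

### TREE-ALLOC: Rounding a Decision Tree

There is a variable $z_\eta\ge0$ for each legal history $\eta$. Let $\eta$ be a history at $v$, and let task $a$ be read at a node $v'$ in the subtree of $v$. Define $y_{\eta,a}$ as the sum of $z_{\eta'}$ over the histories $\eta'$ at $v'$ that offer $a$ and extend or equal $\eta$. For all other tasks, put $y_{\eta,a}=0$. The linear program is
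$$\max\sum_aw_ay_{\varnothing,a}\qquad\text{s.t.}\qquad z_\varnothing=1, \tag{7}$$
$$\sum_{\eta'\text{ at }v'\text{ extending }\eta}z_{\eta'}=z_\eta\qquad\text{for each $\eta$ at $v$ and each child $v'$ of $v$}, \tag{8}$$
$$\sum_{a\in\mathcal T_i}y_{\eta,a}\le z_\eta\qquad\forall\eta,\ i. \tag{9}$$

**Algorithm 1** TREE-ALLOC

1. Solve (7)–(9).
2. Visit the nodes from the root downward. If the parent has history $\eta$, choose its extension $\eta'$ with probability $z_{\eta'}/z_\eta$. Different children choose independently.
3. For each device with an offered task, offload its offered task of largest saving.

### Properties

**Lemma 2** *TREE-ALLOC returns a feasible allocation. Its expected saving is at least $\sigma_t$ times the saving of any proper plan. The same guarantee can be obtained deterministically, in time polynomial in the size of (7)–(9).*

***Proof*** Step 2 produces a plan, so the output is feasible. Every proper plan gives an integral solution of (7)–(9). By (8), history $\eta$ occurs with probability $z_\eta$. Given $\eta$, a task $a$ read in its subtree is offered with probability $y_{\eta,a}/z_\eta$.

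Fix a history $\eta$ at $v$ with $z_\eta>0$. Let $B\subseteq\mathcal T_i$ be read at exactly $s\ge1$ nodes, all in the subtree of $v$. Put $M(B)=\sum_{a\in B}y_{\eta,a}/z_\eta$. By (9), $M(B)\le1$. We claim that
$$\Pr[\text{some task of }B\text{ is offered}\mid\eta]\ge\sigma_sM(B). \tag{10}$$
We use induction on $s$ plus the height of $v$.

*Case 1: all of $B$ is read at $v$.* Then $\eta$ determines the number of offered tasks of $B$. This number equals $M(B)$, so it is $0$ or $1$, and (10) holds.

*Case 2: all of $B$ is read in the subtree of one child.* Apply the induction hypothesis to each extension of $\eta$ to that child, and average.

*Case 3: otherwise.* Partition $B$ into the part read at $v$ and the parts read in the subtrees of the children. Let $B_1$ be one nonempty part, and let $B_2=B\setminus B_1$. They are read at $s_1$ and $s_2$ nodes, where $s_1,s_2\ge1$ and $s_1+s_2=s$. Given $\eta$, their offers are independent. Write $M=M(B)$ and $M(B_1)=pM$. By induction, the probability in (10) is at least
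$$M\big[p\sigma_{s_1}+(1-p)\sigma_{s_2}-Mp(1-p)\sigma_{s_1}\sigma_{s_2}\big]\ge M\sigma_s,$$
where we used $M\le1$ and (1). This proves (10).

Apply (10) at the root to $B=\{a\in\mathcal T_i:w_a>\xi\}$, and integrate over $\xi\ge0$. The expected saving of device $i$ is then at least $\sigma_t\sum_{a\in\mathcal T_i}w_ay_{\varnothing,a}$. Summing over the devices gives the guarantee.

For each such $B$, the probability that no task of $B$ is offered can be computed bottom-up over the histories. One averages over the decisions of a child and multiplies over the children. This remains possible after decisions in a top part of the tree have been fixed. The method of conditional expectations therefore makes Step 2 deterministic. □

Both applications use the *slot tree*, a balanced binary search tree whose nodes are the slots $1,\dots,L$. The *home* of a task is the highest node in its interval. By the search tree property, this node is unique and the whole interval lies in its subtree.

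**Theorem 1** *TMA has a deterministic $\sigma_t$-approximation whose running time is polynomial in the input size and in*
$$\min\big\{(2L)^{\Delta},\ (n+1)^{K\log_2(2L)}\big\}.$$

***Proof*** Use the slot tree. The decision at node $\tau$ is a set of tasks with home $\tau$, and these tasks are offered. A history at $\tau$ is legal if its prefixes are legal and its chosen tasks satisfy the constraints of slot $\tau$. Every task active at $\tau$ has its home on the path to $\tau$. Hence the plans are exactly the task sets that satisfy the slot constraints.

Read each task at its release slot. Its home is on the path to that slot, so the history there determines whether it is offered. Both required properties hold, and the best proper plan saves $OPT$.

All tasks with home $\tau$ contain $\tau$. A node therefore has at most $Q=\min\{2^\Delta,(n+1)^K\}$ decisions, and there are at most $LQ^{\log_2(2L)}+1$ histories. Lemma 2 completes the proof. □

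This proof needs only that the constraints of a slot are efficiently testable and survive the removal of tasks. It therefore also covers other decoding orders, several access points, separate upload and computing phases, and the resource variant.

**Theorem 2** *For fixed $m$ and $\epsilon>0$, the resource variant has a deterministic $(\sigma_t-\epsilon)$-approximation. Its running time is polynomial in the input size and in $\exp\big(\log^{O(m)}(2nLU)\big)$.*

***Proof*** Put $\delta=\epsilon/17$. Delete all tasks that are infeasible on their own, so that the largest saving $w_{\max}$ is at most $OPT$. The *rounded demand* of a task replaces every positive entry $c$ by $(1+\delta)^{\lfloor\log_{1+\delta}c\rfloor+1}$.

A *ticket* consists of an interval and the exact or rounded demand vector of some task. It *covers* a task if its interval contains that of the task and its demands are at least as large. Identical tickets are of the same *kind*.

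*Replacing an optimal allocation by tickets.* Remove the tasks with saving below $\delta w_{\max}/n$ from an optimal allocation. This loses at most $\delta\,OPT$. Divide the remaining tasks into classes by home, by $\lfloor\log_2w_a\rfloor$ and by rounded demand.

Consider a class with home $v$ and $q$ tasks. If $q<1/\delta$, give each task a ticket equal to its own interval and demand. Otherwise let $s=\lceil\delta q\rceil$, and sort the first slots as $r_1\le\dots\le r_q$. Discard the tasks of rank at most $2s$. For $j\ge2$, move the first slot of each task with rank in $(js,(j+1)s]$ to $r_{js}$. Treat the last slots symmetrically, again ranking all $q$ tasks. Each surviving task receives a ticket with its enlarged interval and rounded demand.

At most $4s\le8\delta q$ tasks are discarded, and they carry at most a fraction $16\delta$ of the saving of the class. The class uses at most $\delta^{-2}$ kinds.

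Suppose that $N$ of the original $q$ tasks are active in a slot $\tau\le v$. Then $r_{js}\le\tau$ only if $js\le N$. Hence at most $\max\{0,N-s\}\le(1-\delta)N$ tickets of the class contain $\tau$. Each ticket demands at most $1+\delta$ times as much as any task of the class, so the load does not increase. Slots after $v$ are symmetric.

The tickets therefore satisfy (5) and cover distinct tasks of total saving at least $(1-\epsilon)OPT$. Each home uses at most $G=\log^{O(m)}(2nU)$ kinds, and their intervals lie in its subtree.

*The decision tree.* Below each node $\tau$ of the slot tree, attach an additional balanced binary tree with one leaf $(i,\tau)$ for each device. The decisions are as follows.

- A slot node issues at most $G$ kinds of tickets, with at most $n$ copies of each. Their intervals must lie in its subtree.
- Every inner node distributes the tickets that it received or issued among its children.
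- A leaf $(i,\tau)$ must receive at most one ticket. If it receives one, it must offer one task of device $i$ that is released at $\tau$ and covered by the ticket.

A history at slot $\tau$ is legal only if the tickets issued along its path respect the capacities of $\tau$. No other ticket can contain $\tau$, so the offered tasks satisfy (5). The tasks of a device are read at no more than $t$ leaves. The tickets constructed above can be routed to their tasks, which gives a proper plan of saving at least $(1-\epsilon)OPT$.

The depth is $O(\log(2nL))$, and a decision has $O(G\log^2(2nL))$ bits. Lemma 2 gives the ratio and the running time. □

## Hardness of Approximation

We use the following form of Label Cover. It follows from the PCP theorem [17] and parallel repetition [18], applied to 3SAT-5 as in [15].

**Label Cover.** An instance is a bipartite graph on $V=V_0\cup V_1$ in which the vertices of each side have a common degree. Each edge $e$ has endpoints $v_0(e)\in V_0$ and $v_1(e)\in V_1$, and two maps $\pi_{e,0},\pi_{e,1}:[q]\to[q]$. A labeling $\psi:V\to[q]$ *satisfies* $e$ if
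$$\pi_{e,0}\big(\psi(v_0(e))\big)=\pi_{e,1}\big(\psi(v_1(e))\big).$$
For every $\delta>0$, there are constants $q$ and $c_0$ for which it is *NP*-hard to distinguish the following cases on graphs of degree at most $c_0$.

- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most a fraction $\delta$ of the edges.

### Construction

Fix $t\ge2$ and $\epsilon>0$.

**The extremal tree.** Unfolding (1) gives a binary tree with $t$ leaves. Name its nodes by binary strings. Each inner node $z$ has rational probabilities $p(z0)+p(z1)=1$. Extend shallow leaves by single children $z0$ with $p(z0)=1$, until all leaves have the same depth $D$. By (1), the tree has the following property.

> **(P)** If each nonroot node $z$ is open independently with probability $p(z)$, then the probability of an open path from the root to some leaf is exactly $\sigma_t$.

Take a Label Cover instance with $\delta=\epsilon/(3t)$, and an integer $R\ge3tD(2q)^D/\epsilon$. Let $\mu$ be the distribution on $V$ that picks a uniform side and then a uniform vertex of that side.

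**Slots.** A *block* is a string over $[R]$ of length less than $D$, possibly empty. Strings are ordered lexicographically, with a prefix before its extensions. A *slot* is a function $s$ from blocks to $V$, and slots are also ordered lexicographically. Fixing $s$ on an initial segment of the blocks therefore gives an interval of slots.

**Devices.** Consider the following experiment, in which all draws are independent.

1. Draw a uniform *level* $g\in[R]^D$. Let $b_j=(g_1,\dots,g_{j-1})$ for $j=1,\dots,D$.
2. For each block preceding $g$, other than $b_1,\dots,b_D$, draw a *filler* vertex from $\mu$.
3. Draw uniform edges $e_1,\dots,e_D$.
4. For each inner node $z$, draw $f_z:[q]\to\{0,1\}$. Each value is $0$ with probability $p(z0)$.

Each outcome of positive probability is a device. Every task of the device has saving equal to that probability. Thus the saving of an allocation is the probability that the random device is served.

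**Requests.** A device has one *request* for each leaf $\lambda=\lambda_1\cdots\lambda_D$. Its interval $I^\lambda$ consists of the slots that agree with the fillers and satisfy $s(b_j)=v_{\lambda_j}(e_j)$ for all $j$. These conditions fix exactly the blocks preceding $g$. The *lists* of the request are
$$A_j^\lambda=\big\{\ell\in[q]:\ f_{\lambda_1\cdots\lambda_{j-1}}\big(\pi_{e_j,\lambda_j}(\ell)\big)=\lambda_j\big\},\qquad j=1,\dots,D .$$
A request with an empty list produces no task. Any other request produces at most $q^D$ tasks, described below, which inherit its interval, level and lists.

The numbers of slots and devices are polynomial. Once $g$ and $\lambda$ are fixed, a slot in $I^\lambda$ determines the fillers and one endpoint of each $e_j$. The overlap is therefore at most the constant
$$\Delta_0=R^D\,t\,c_0^D\,2^{qtD}q^D .$$

**The NOMA instance.** A request produces one task for each label vector $(\ell_1,\dots,\ell_D)\in A_1^\lambda\times\dots\times A_D^\lambda$. The *key* of the task is the lexicographic rank of
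$$(\ell_1,g_1,\ell_2,g_2,\dots,\ell_D,g_D)$$
among all such vectors. Give the devices distinct gains, so that an earlier level always has a larger gain. Choose the powers so that $P_a=\Delta_0^{\,\mathrm{key}(a)}$, and let $\gamma_a=1/\Delta_0$ for all tasks. Put $d_a=1$ and $K=f^r=\Delta_0$, so that (3) always holds.

Constraint (4) is then equivalent to the following rule.

> **(N)** Among the selected tasks active in a slot, the keys do not decrease as the gain decreases.

Indeed, if no interferer of $a$ has a larger key, then noise plus interference is at most $1+(\Delta_0-1)P_a\le\Delta_0P_a$. One interferer with a larger key makes it exceed $\Delta_0P_a$.

**The resource instance.** A request produces a single task. We impose the following rule.

> **(R)** For each slot, each $j$ and each block $b$ of length $j-1$, the $j$th lists of the selected active tasks whose levels begin with $b$ have a common element.

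To express (R) by resources, color the tasks with $\Delta_0$ colors so that tasks with intersecting intervals have different colors. The *type* of a task consists of its color, level and lists. There are constantly many types, and the tasks active in one slot have distinct types. For each set $\Theta$ of types that violates the condition in (R), create a resource of capacity $|\Theta|-1$. Each task with a type in $\Theta$ demands one unit of it. Then (5) is equivalent to (R).

### Properties

**Lemma 3** *In the YES case, both instances have $OPT=1$.*

***Proof*** Let $\psi$ satisfy all edges. For a device, let $o_j$ be the common image of the two endpoint labels of $e_j$. Define a leaf $\lambda$ by $\lambda_j=f_{\lambda_1\cdots\lambda_{j-1}}(o_j)$. Then $\ell_j=\psi(v_{\lambda_j}(e_j))$ lies in $A_j^\lambda$ for every $j$. Select the task of request $\lambda$, using these labels in the NOMA instance.

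If a selected task is active in slot $s$, then $\ell_j=\psi(s(b_j))$. Hence $\psi(s(b))$ is the common element required by (R).

For (N), compare two selected tasks active in $s$. If their levels are equal, so are their keys. If the levels first differ in digit $j$, then the tasks share $b_1,\dots,b_j$, and hence $\ell_1,\dots,\ell_j$. The earlier level thus has the smaller key. □

The next lemma supplies the missing consistency. Most selected tasks accept a label that has already been determined by tasks of earlier levels.

Fix a feasible allocation $S$ of either instance. For a block $b$, a digit $k\in[R]$ and a slot $s$, let $S(b,k,s)$ be the set of tasks of $S$ that are active in $s$ and whose levels begin with $(b,k)$.

**Lemma 4** *There are reference labels $\ell^*(b,k,s)\in[q]$ with the following properties, where $j-1$ is the length of $b$.*

1. *The label $\ell^*(b,k,s)$ depends on $s$ only through the blocks that precede the string $(b,k)$.*
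2. *Call $k$ exceptional for $(b,s)$ if the $j$th list of some task in $S(b,k,s)$ omits $\ell^*(b,k,s)$. For each $(b,s)$, at most $q^D$ digits are exceptional.*

***Proof*** Let $S_{<k}=\bigcup_{k'<k}S(b,k',s)$. Whether a task is active in $s$ depends only on the blocks preceding its level. If the level begins with $(b,k')$ for some $k'<k$, then all these blocks precede $(b,k)$. Hence any label defined from $S_{<k}$ has property 1.

In the resource instance, let $\ell^*(b,k,s)$ be the least element of the intersection of the $j$th lists in $S_{<k}$. This intersection is nonempty by (R), and it is $[q]$ if $S_{<k}$ is empty. At an exceptional digit it shrinks strictly. This happens fewer than $q$ times.

In the NOMA instance, let $\mathbf m_k$ be the lexicographically largest prefix $(\ell_1,\dots,\ell_j)$ of a task in $S_{<k}$. If $S_{<k}$ is empty, let $\mathbf m_k=(1,\dots,1)$. Define $\ell^*(b,k,s)$ as the last entry of $\mathbf m_k$.

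A task in $S(b,k,s)$ has a smaller gain than every task in $S_{<k}$, and all these tasks share $g_1,\dots,g_{j-1}$. By (N), its label prefix is at least $\mathbf m_k$. If its $j$th list omits the reference label, then its own $j$th label is different, so its prefix is strictly larger. Thus $\mathbf m_k$ never decreases, and it increases at every exceptional digit. This happens fewer than $q^j$ times. □

**Lemma 5** *In the NO case, both instances have $OPT\le\sigma_t+2\epsilon/3$.*

***Proof*** Draw a random device. For a tree node $z$ of depth $j\ge1$, define
$$\ell(z)=\ell^*(b_j,g_j,s),$$
where $\lambda$ is any leaf in the subtree of $z$ and $s$ is any slot in $I^\lambda$. The blocks preceding $(b_j,g_j)$ include $b_1,\dots,b_j$ and none of $b_{j+1},\dots,b_D$. By Lemma 4, $\ell(z)$ is well defined. It depends only on $g$, the fillers and the vertices $v_{z_1}(e_1),\dots,v_{z_j}(e_j)$. In particular, it does not depend on the functions $f$.

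Call a node $z\omega$ of depth $j$, where $\omega\in\{0,1\}$, *open* if
$$f_z\big(\pi_{e_j,\omega}(\ell(z\omega))\big)=\omega .$$

*Step 1: a served device almost always has an open path.* For each leaf $\lambda$, draw a slot $s^\lambda\in I^\lambda$ by filling the remaining blocks independently from $\mu$. Call $\lambda$ *bad* if $g_j$ is exceptional for $(b_j,s^\lambda)$ for some $j$.

By regularity, $v_\omega(e_j)$ is uniform on $V_\omega$, so its distribution is at most $2\mu$ pointwise. Given $g$, the distribution of $s^\lambda$ is therefore at most $2^D$ times the product of $\mu$ over all blocks. This product distribution does not depend on $g$. For a fixed slot and a fixed $b_j$, the digit $g_j$ is exceptional with probability at most $q^D/R$. Hence
$$\Pr[\text{some leaf is bad}]\le t\,2^DD\,q^D/R\le\epsilon/3 .$$
Suppose that $S$ contains a task of request $\lambda$ and that $\lambda$ is not bad. This task lies in $S(b_j,g_j,s^\lambda)$ for every $j$. Thus $\ell(\lambda_1\cdots\lambda_j)\in A_j^\lambda$ for every $j$, which says that the path to $\lambda$ is open.

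*Step 2: the two sides of a branch rarely agree.* Let $z$ be a node of depth $j-1$ with two children. Say that $z$ *agrees* if $\pi_{e_j,0}(\ell(z0))=\pi_{e_j,1}(\ell(z1))$.

Fix $g$, the fillers and $e_1,\dots,e_{j-1}$. Together with $z$, these fix all blocks preceding $(b_j,g_j)$ except $b_j$. For $v\in V$, let $\psi(v)$ be the reference label obtained by placing $v$ at $b_j$. The labeling $\psi$ is independent of $e_j$, and $\ell(z\omega)=\psi(v_\omega(e_j))$. So $z$ agrees exactly when $\psi$ satisfies $e_j$, which has probability at most $\delta$. There are $t-1$ nodes with two children. Hence some node agrees with probability at most $\epsilon/3$.

*Step 3: otherwise the nodes open independently.* Fix $g$, the fillers and all edges so that no node agrees. All labels $\ell(z)$ are now fixed. Two siblings read their parent's function at different arguments, and different parents have independent functions. Each node $z$ is therefore open independently with probability $p(z)$. By (P), an open path exists with probability $\sigma_t$.

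Together, the three steps show that the device is served with probability at most $\sigma_t+2\epsilon/3$. □

**Theorem 3** *For every $t\ge2$ and $\epsilon>0$, it is NP-hard to achieve the ratio $\sigma_t+\epsilon$ in each of the following settings. In both, the overlap is bounded by a constant depending only on $t$ and $\epsilon$.*

1. *TMA with at most $t$ release slots per device, constant $K$, a common target $\gamma$, and task-specific powers with constantly many received power levels.*
2. *The resource variant with at most $t$ tasks per device, constantly many resources, demands in $\{0,1\}$, and capacities that do not vary over time.*

***Proof*** Both instances are built in polynomial time and have the stated form. By Lemma 3, a $(\sigma_t+\epsilon)$-approximation saves at least $\sigma_t+\epsilon$ in the YES case. By Lemma 5, it saves less in the NO case. It therefore distinguishes the two cases. □

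If interference comes from devices of smaller gain instead, reversing the order of the gains gives the same theorem.

**Corollary 1** *Fix $t\ge2$. Unless $P=NP$, the number $\sigma_t$ is the largest ratio that can be achieved for TMA in polynomial time for every fixed overlap bound. Unless NP has quasi-polynomial time algorithms, it is also:*

- *the largest ratio achievable for TMA in quasi-polynomial time with polylogarithmic $K$; and*
- *the supremum of the ratios achievable for the resource variant in quasi-polynomial time for every fixed $m$, with quasi-polynomially bounded demands.*

***Proof*** Combine Theorems 1, 2 and 3. □

## Conclusion and Future Work

We determined how multiple tasks affect the approximability of energy saving over time. For bounded overlap, tasks released together can be allocated optimally. With $t$ release times per device, the best guarantee that is independent of the overlap bound is exactly $\sigma_t$, unless $P=NP$.

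Two questions remain open. The first is whether $\sigma_t-\epsilon$ can be achieved in polynomial time for fixed $K$ and unbounded overlap. The second concerns narrower models. Our hardness results need either a wide range of task-specific powers or many resources, so they do not determine the best ratio for fixed device powers or for a single resource.

#### Abbreviations

MEC: Mobile edge computing; NOMA: Non-orthogonal multiple access; PTAS: Polynomial time approximation scheme; TMA: Timed multi-task allocation.

#### References

1. Liu J, Liu X (2022) Energy-efficient allocation for multiple tasks in mobile edge computing. J Cloud Comput 11
2. Ding Z, Xu J, Dobre OA, Poor HV (2018) Joint power and time allocation for NOMA-MEC offloading. arXiv:1807.06306
3. Kiani A, Ansari N (2017) Edge computing aware NOMA for 5G networks. arXiv:1712.04980
4. Salmani M, Davidson TN (2018) Uplink resource allocation for multiple access computational offloading. arXiv:1809.07453
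5. Spieksma FCR (1999) On the approximability of an interval scheduling problem. J Sched 2:215–227
6. Bar-Noy A, Bar-Yehuda R, Freund A, Naor J, Schieber B (2001) A unified approach to approximating resource allocation and scheduling. J ACM 48(5):1069–1090
7. Chuzhoy J, Ostrovsky R, Rabani Y (2006) Approximation algorithms for the job interval selection problem and related scheduling problems. Math Oper Res 31(4):730–738
8. Grandoni F, Ingala S, Uniyal S (2015) Improved approximation algorithms for unsplittable flow on a path with time windows. In: Proc. WAOA
9. Armbruster A, Grandoni F, Husić E, Tinguely A, Wiese A (2025) On the approximability of unsplittable flow on a path with time windows. arXiv:2503.17802
10. Garg N, Konjevod G, Ravi R (2000) A polylogarithmic approximation algorithm for the group Steiner tree problem. J Algorithms 37(1):66–84
11. Rothvoß T (2011) Directed Steiner tree and the Lasserre hierarchy. arXiv:1111.5473
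12. Grandoni F, Laekhanukit B, Li S (2019) $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. In: Proc. STOC
13. Bansal N, Chakrabarti A, Epstein A, Schieber B (2006) A quasi-PTAS for unsplittable flow on line graphs. In: Proc. STOC
14. Lund C, Yannakakis M (1994) On the hardness of approximating minimization problems. J ACM 41(5):960–981
15. Feige U (1998) A threshold of ln n for approximating set cover. J ACM 45(4):634–652
16. Halperin E, Krauthgamer R (2003) Polylogarithmic inapproximability. In: Proc. STOC
17. Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. J ACM 45(3):501–555
18. Raz R (1998) A parallel repetition theorem. SIAM J Comput 27(3):763–803
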